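\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\def\one{\mathbf{1}}

\begin{document}
\title{Sharp Parameter Conditions for the Order Optimality of Data-Driven\\
Stochastic Gradient Descent for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven stochastic gradient descent solves a system of nonlinear ill-posed equations by combining a sampled equation with the matching equation of a learned model, weighted by a regularization parameter. We determine the step sizes $\eta_0k^{-\alpha}$, $0<\alpha<1$, and regularization parameters $\lambda_0k^{-\alpha'}$ for which it attains the optimal rate under a H\"older source condition of order $\nu<\frac12$. With $\gamma=(\frac12+\nu)(1-\alpha)$, the condition is $\alpha'\ge\gamma$ for a general learned model. It is $\alpha+2\alpha'\ge\gamma$ when the residual of the model is orthogonal to the range of its derivative, as for models obtained by projection. In particular, constant regularization parameters are then admissible. The bounds hold for all moments of the error, under cone and range conditions. They need no stochastic range invariance, no common singular vectors and no smallness of the source element. An example shows that both conditions on the exponents are necessary.
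\end{abstract}

\section{Introduction}

We study the stable solution of the nonlinear ill-posed equations
\begin{equation}\label{eq:problem}
F_i(x)=y_i^\dag,\qquad i=1,\dots,n,
\end{equation}
where $F_i:\mathcal D(F_i)\subset X\to Y$, and $X,Y$ are real Hilbert spaces. We collect them as $F(x)=y^\dag$, with $F=n^{-1/2}(F_1,\dots,F_n)$ and $y^\dag=n^{-1/2}(y_1^\dag,\dots,y_n^\dag)\in Y^n$. The available data $y^\delta=n^{-1/2}(y_1^\delta,\dots,y_n^\delta)=y^\dag+\xi$ satisfy $\|\xi\|\le\delta$. We are also given a model $G=n^{-1/2}(G_1,\dots,G_n)$ of $F$, learned from training data. Zhou \cite{Zhou} proposed the data-driven stochastic gradient descent (SGD)
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\eta_k\Big(F_{i_k}'(x_k)^*\big(F_{i_k}(x_k)-y^\delta_{i_k}\big)
+\lambda_kG_{i_k}'(x_k)^*\big(G_{i_k}(x_k)-y^\delta_{i_k}\big)\Big).
\end{equation}
Here $x_1$ is deterministic, the indices $i_k$ are independent and uniform on $\{1,\dots,n\}$, $\eta_k$ is the step size and $\lambda_k$ is the regularization parameter. The method randomizes the data-driven Landweber iteration of \cite{ABOS}. Convergence of related data-driven stochastic schemes is proved in \cite{BMG,SBG}.

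For $\lambda_k=0$ the theory is well developed. Rates were derived in \cite{JinLu} for linear problems and in \cite{JZZ} for nonlinear ones, the latter under a stochastic version of the range invariance condition of \cite{HNS}. That condition concerns the law of the iterates themselves. Recently, Q.~Jin \cite{QJin26} obtained order optimal rates without it, for a loping stochastic mirror descent with an \textit{a posteriori} stopping rule; see also \cite{JPS} for linear problems. The analysis in \cite{QJin26} uses that the error decreases along every path. The learned term in \eqref{eq:method} destroys this property, because it does not vanish at a solution.

The only rate result for \eqref{eq:method} that we know of is \cite[Theorem 2.2]{Zhou}. For $\eta_k=\eta_0k^{-\alpha}$ and a solution $x^\dag$ satisfying a source condition of order $\nu<\frac12$ with source element $w$, it gives
\begin{equation}\label{eq:Zhou}
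\begin{aligned}
\E[\|x_k-x^\dag\|^2]&\le c\|w\|^2k^{-\min(2\nu(1-\alpha),\alpha)},\\
\E[\|F'(x^\dag)(x_k-x^\dag)\|^2]&\le c\|w\|^2k^{-\min((1+2\nu)(1-\alpha),1)},
\end{aligned}
\end{equation}
up to a stopping index whose exponent contains a loss $\epsilon>0$. It assumes stochastic range invariance for $F$ and $G$, common right singular vectors for $F'(x^\dag)$ and $G'(x^\dag)$, and small $\|w\|$, $\eta_0$ and $\lambda_0$. It also requires $\lambda_k$ to decay rapidly, so that the learned model is soon switched off. Most experiments in \cite[Section 5]{Zhou} use a constant $\lambda_k$ instead, and the discrepancy is pointed out there.

We make three contributions.
\begin{itemize}
\item[(i)] Theorem \ref{thm:fast} removes the stochastic range invariance, the common singular vectors, the smallness conditions, the loss $\epsilon$ and both minima in \eqref{eq:Zhou}. It covers $\nu=\frac12$ and all moments.
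\item[(ii)] Theorem \ref{thm:slow}, our main result, gives optimal rates for slowly decaying and constant $\lambda_k$. It shows that the learned term acts like an additional data error of order $\beta\lambda_k+\eta_k\lambda_k^2$. The constant $\beta$ can vanish even for a very inaccurate model.
\item[(iii)] Theorem \ref{thm:lower} shows that both terms do occur, so the conditions on the decay exponents are sharp.
\end{itemize}

Two ideas in the proofs come from earlier work. Tracking a dual representation of $x_k-x_1$ together with the error, and absorbing the nonlinearity by the descent of the error, follows \cite{JLZ,QJin24,QJin26}. Subtracting an Ornstein--Uhlenbeck type process from the iterates follows the finite dimensional analysis of label noise in \cite{BGVV,DML}. A drift proportional to the step size appears there and in \cite{DDB}. The new ingredient is a damped process of this type that works without a spectral gap and over an unbounded time horizon.

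We write $e_k=x_k-x^\dag$, $K=F'(x^\dag)$ and $g=G(x^\dag)-y^\dag$, and let $\cF_k$ be generated by $i_1,\dots,i_{k-1}$. For a real random variable $V$ we put $\E_p[V]=\E[|V|^p]^{1/p}$. Section \ref{sec:main} states and discusses the results. Sections \ref{sec:fast}, \ref{sec:slow} and \ref{sec:lower} prove the three theorems, and Section \ref{sec:conc} lists what remains open. The longer estimates are in Appendix \ref{app}.

\section{Main results and discussions}\label{sec:main}

For $\rho\in(0,\infty]$ let $\cB_\rho=\{x\in X:\|x-x^\dag\|\le\rho\}$. We assume $x_1\in\cB_\rho$. We put $\bar\lambda=\lim_{k\to\infty}\lambda_k$, which below is zero unless $\lambda_k$ is constant.

\begin{assumption}\label{ass:op}
The maps $F$ and $G$ are continuously Fr\'echet differentiable on $\cB_\rho$. There are $L,c_0>0$ such that, for all $x\in\cB_\rho$ and $h\in X$, with $e=x-x^\dag$,
\begin{itemize}
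\item[\rm(i)] $\|F'(x)h\|+\|G'(x)h\|\le L\|Kh\|$;
\item[\rm(ii)] $\|(F'(x)-K)h\|\le L\|e\|\|Kh\|$;
\item[\rm(iii)] $\langle F'(x)e,F(x)-F(x^\dag)\rangle+\bar\lambda\langle G'(x)e,G(x)-G(x^\dag)\rangle\ge c_0\|Ke\|^2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
We have $x^\dag-x_1=(K^*K)^\nu w$ with $\nu\in(0,\frac12]$ and $w\in X$.
\end{assumption}

For $\bar\lambda=0$, Assumption \ref{ass:op} follows from \cite[Assumption 2.1]{Zhou}. Parts (i) and (ii) follow from the range invariance imposed there and the factorization $G'(x^\dag)=RK$, of which we need only that $R$ is bounded. The tangential cone condition
\[
\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta_F\|F(x)-F(\tilde x)\|,\qquad \eta_F<1,
\]
gives (iii) with $c_0=(1-\eta_F)(1+\eta_F)^{-2}$. Some restriction on $G'$ as in (i) is needed, since otherwise the first step can move the iterate in an arbitrary direction and destroy the source condition.

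\begin{assumption}\label{ass:par}
The step sizes are $\eta_k=\eta_0k^{-\alpha}$ with $\eta_0>0$ and $\alpha\in(0,1)$. With $\lambda_0\ge0$ and
\[
\gamma=(\tfrac12+\nu)(1-\alpha),
\]
one of the following holds.
\begin{itemize}
\item[\rm(i)] $0\le\lambda_k\le\lambda_0k^{-\alpha'}$, where $\alpha'\ge\gamma$, and $\alpha'>\gamma$ if $\nu=\frac12$.
\item[\rm(ii)] $\lambda_k=\lambda_0k^{-\alpha'}$, where $\alpha'\ge0$ and $\alpha+2\alpha'\ge\gamma$, and $\nu<\frac12$.
\end{itemize}
\end{assumption}

Since the hypotheses may be local, we follow the iteration up to the exit time $\tau=\inf\{k:x_k\notin\cB_\rho\}$. If $\rho=\infty$, then $\tau=\infty$. We fix positive numbers $A$ and $A_0$, neither of which need be small, with
\[
\|w\|+\lambda_0\|g\|\le A\le A_0,\qquad \lambda_0\le A_0.
\]
Generic constants $c$ may depend on $n,L,c_0,\|K\|,\nu,\alpha,\alpha',\eta_0,A_0$ and the moment $p$. In Theorem \ref{thm:slow} they may also depend on $\min(\rho,1)$. They do not depend on $k$, $k^*$, $\delta$ or $A$.

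\begin{theorem}[Rapidly decaying regularization parameters]\label{thm:fast}
Suppose that Assumptions \ref{ass:op}, \ref{ass:source} and \ref{ass:par}{\rm(i)} hold, and let $k^*\in\mathbb N$ satisfy $\delta\le A(k^*)^{-\gamma}$. Then for every $p\ge2$ and $k\le k^*$,
\begin{equation}\label{eq:rate}
\E_p\big[\|e_k\|\one_{\{k\le\tau\}}\big]\le cAk^{-\nu(1-\alpha)}
\qquad\text{and}\qquad \mathbb P(\tau\le k^*)\le c(A/\rho)^p.
\end{equation}
If $\alpha'>\gamma$, then also
\begin{equation}\label{eq:res}
\E_p\big[\|Ke_k\|\one_{\{k\le\tau\}}\big]\le cAk^{-\gamma}.
\end{equation}
\end{theorem}

For exact data $k^*$ is arbitrary. For $0<\delta\le A$, the choice $k^*=\lfloor(A/\delta)^{1/\gamma}\rfloor$ gives the bound $cA^{\frac1{1+2\nu}}\delta^{\frac{2\nu}{1+2\nu}}$, which is the optimal order \cite{EHN}.

\begin{remark}
Theorem \ref{thm:fast} contains \eqref{eq:Zhou}. Apply it with $p=2$ and with $\nu$ lowered to $\min(\nu,\frac{\alpha}{2(1-\alpha)})$. The schedules in \cite[Assumption 2.3(ii)]{Zhou} then satisfy $\alpha'>\gamma$, and the normalizations $\|K\|\le1$ and $\lambda_0\|g\|\le\|w\|$ made there allow $A=2\|w\|$. The proof in \cite{Zhou} uses the hypotheses at every iterate, so it presupposes that the iterates stay in $\cB_\rho$. In that case the indicators equal one. For $\lambda_k=0$, optimal error rates without stochastic range invariance should be credited to \cite{QJin26}.
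\end{remark}

For larger $\lambda_k$ we compare derivatives at two arbitrary points.

\begin{assumption}\label{ass:lip}
Assumption \ref{ass:op} holds on $\cB_{2\rho}$, and for all $x,\tilde x\in\cB_{2\rho}$ and $h\in X$,
\[
\|Kh\|\le L\|F'(x)h\|,\qquad
\|(F'(x)-F'(\tilde x))h\|+\|(G'(x)-G'(\tilde x))h\|\le L\|x-\tilde x\|\|Kh\|.
\]
\end{assumption}

This is the usual two-point form of range invariance. If the last inequality holds near $x^\dag$ and $\|G'(x^\dag)h\|\le L\|Kh\|$, then the rest of Assumption \ref{ass:lip} holds for small $\rho$, with a larger $L$. An example is $F=\Phi\circ T$ and $G=\tilde\Phi\circ T$, where $T$ is bounded and linear, $\Phi'$ and $\tilde\Phi'$ are locally Lipschitz, and $\Phi'(Tx^\dag)$ is bounded below.

We measure the bias of the learned model by the least $\beta\ge0$ such that
\begin{equation}\label{eq:beta}
|\langle G'(x)h,g\rangle|\le\beta\|Kh\|\qquad\text{for all }x\in\cB_\rho,\ h\in X.
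\end{equation}
Always $\beta\le L\|g\|$, but $\beta$ can be much smaller. Let $P$ be an orthogonal projection in $Y^n$, for instance onto the principal components of the training outputs. If $G=P\tilde F$ for a surrogate $\tilde F$, then $\beta\le L\|P(\tilde F(x^\dag)-y^\dag)\|$, so the truncation error $(I-P)y^\dag$ does not enter. In particular $\beta=0$ for $G=PF$. This includes the truncated singular value decompositions used in \cite[Section 5.1]{Zhou}.

\begin{theorem}[Slowly decaying or constant regularization parameters]\label{thm:slow}
Suppose that Assumptions \ref{ass:source}, \ref{ass:par}{\rm(ii)} and \ref{ass:lip} hold, and let $k^*\in\mathbb N$ satisfy
\[
\delta+\beta\lambda_k\le Ak^{-\gamma}\qquad\text{for all }k\le k^*.
\]
Then \eqref{eq:rate} holds for every $p\ge2$ and $k\le k^*$, with $c$ independent of $\beta$.
\end{theorem}

For $\lambda_k\equiv\lambda_0$, Assumption \ref{ass:par}(ii) reads $\alpha\ge\frac{1+2\nu}{3+2\nu}$. This number lies below $\frac12$, so the step sizes need not be square summable, although the gradient noise persists. If $0<\delta+\beta\lambda_0\le A$, the largest admissible $k^*$ gives
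\[
\E_p\big[\|e_{k^*}\|\one_{\{k^*\le\tau\}}\big]\le cA^{\frac1{1+2\nu}}(\delta+\beta\lambda_0)^{\frac{2\nu}{1+2\nu}}.
\]
The next result shows that the restrictions on $\alpha$ and $\alpha'$ belong to the method.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\beta\in[0,\frac12]$ there is a problem with $n=2$, compact $K$, affine $G$ and bias $\beta$ that has the following properties. It satisfies the tangential cone condition, Assumption \ref{ass:lip} with $\rho=\infty$ for every $\bar\lambda\ge0$, and Assumption \ref{ass:source} for every $\nu$. For each $\delta\in[0,\frac12]$ there are data $y^\delta$ such that
\begin{equation}\label{eq:lower}
\E[\|e_k\|]\ge\frac{k^{(1-\alpha)/2}}{c\ln k}\big(\delta+\beta\lambda_k+\eta_k\lambda_k^2\big),\qquad k\ge3,
\end{equation}
whenever $\eta_k=\eta_0k^{-\alpha}$ and $\lambda_k=\lambda_0k^{-\alpha'}$ with $\alpha\in(0,1)$, $\alpha'\ge0$, $\lambda_0>0$ and $0<\eta_0\le(4+2\lambda_0)^{-1}$.
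\end{theorem}

Call a schedule order optimal on a class of problems if each problem in the class has an \textit{a priori} stopping index $k(\delta)\to\infty$ with $\E_2[\|e_{k(\delta)}\|]=O(\delta^{2\nu/(1+2\nu)})$ as $\delta\to0$, uniformly in the data.

\begin{corollary}\label{cor:iff}
Let $\nu<\frac12$, and consider the problems that satisfy Assumptions \ref{ass:source} and \ref{ass:lip} with $\rho=\infty$. A schedule as in Theorem \ref{thm:lower} is order optimal on this class if and only if $\alpha'\ge\gamma$. It is order optimal on the subclass with $\beta=0$ if and only if $\alpha+2\alpha'\ge\gamma$.
\end{corollary}

\begin{remark}
Schedules outside these ranges are handled by lowering $\nu$. Take $\nu<\frac12$, $\delta=\beta=0$ and a constant $\lambda_k$. For $\alpha>\frac13$, Theorem \ref{thm:slow} gives the rate $k^{-\min(\nu(1-\alpha),(3\alpha-1)/2)}$. By \eqref{eq:lower}, the second exponent cannot be improved, and for $\alpha<\frac13$ the expected error can tend to infinity.
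\end{remark}

\section{Convergence rates for rapidly decaying parameters}\label{sec:fast}

In this section and the next, the hypotheses of Theorem \ref{thm:fast} or \ref{thm:slow} are in force, and $\sigma=\min(\tau,k^*)$. Quantities that describe the state at step $k$, such as $e_k$, are set to zero on $\{k>\sigma\}$. Increments and summands with index $k$ are set to zero on $\{k\ge\sigma\}$. Since $\{k<\sigma\}\in\cF_k$, martingale differences remain martingale differences. Recursions are asserted only on $\{k<\sigma\}$.

Let $t_k=1+\sum_{j<k}\eta_j$. Then $t_k\asymp k^{1-\alpha}$ and $k^{-\gamma}\asymp t_k^{-1/2-\nu}$. When $k$ is fixed, we put $s_j=1+t_k-t_j$ for $j\le k$. Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_{j<k}\eta_jt_j^{\mu-1}+\sum_{j<k}\eta_js_{j+1}^{\mu-1}\le
\begin{cases}c\,t_k^{\max(\mu,0)},&\mu\ne0,\\ c\ln(k+1),&\mu=0.\end{cases}
\end{equation}
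Sums containing both $t_j$ and $s_{j+1}$ are split at $k/2$: we have $s_{j+1}\asymp t_k$ for $j\le k/2$, and $t_j\asymp t_k$ for $k/2\le j\le k$.

\subsection{Recursion on the error}

For a bounded self-adjoint operator $Q\ge0$ on $X$ define
\[
|h|_Q=\|Q^{1/2}h\|,\qquad |v|_{Q^{-1}}=\sup\{\langle v,h\rangle:|h|_Q\le1\}.
\]
The second quantity is finite exactly on the range of $Q^{1/2}$. There it is the Hilbert norm $\|Q^{-1/2}v\|$, with the generalized inverse, and
\[
\langle v,Qh\rangle_{Q^{-1}}=\langle v,h\rangle,\qquad |Qh|_{Q^{-1}}=|h|_Q,\qquad \|v\|\le\|Q\|^{1/2}|v|_{Q^{-1}}.
\]
Two rules follow from the definition. If $\|Sh\|\le a|h|_Q$ for all $h$, then $|S^*y|_{Q^{-1}}\le a\|y\|$. If $Q\le a\tilde Q$, then $|v|^2_{\tilde Q^{-1}}\le a|v|^2_{Q^{-1}}$.

For $x=x^\dag+u$ and $\lambda\in[0,\lambda_0]$ let
\begin{align*}
D_\lambda(u)&=F'(x)^*(F(x)-F(x^\dag))+\lambda G'(x)^*(G(x)-G(x^\dag)),\\
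B_\lambda(u)&=F'(x)^*F'(x)+\lambda G'(x)^*G'(x).
\end{align*}
We abbreviate $D=D_{\bar\lambda}$, $B=B_{\bar\lambda}(0)$, $|h|=|h|_B$ and $|v|_*=|v|_{B^{-1}}$. Thus $\|Kh\|\le|h|\le c\|Kh\|$. We call $u$ \emph{admissible} if $\|u\|\le\rho$ in the setting of Theorem \ref{thm:fast}, and if $\|u\|\le2\rho$ in that of Theorem \ref{thm:slow}.

\begin{lemma}\label{lem:rec}
With $b_k=\lambda_kG'(x_k)^*g-(F'(x_k)+\lambda_kG'(x_k))^*\xi$, we have
\begin{gather}
e_{k+1}=e_k-\eta_k\big(D_{\lambda_k}(e_k)+b_k+m_k\big),\qquad \E[m_k|\cF_k]=0,\label{eq:rec}\\
|b_k|_*\le c(\delta+\beta\lambda_k),\qquad |m_k|_*\le c(|e_k|+\delta+\lambda_k\|g\|).\label{eq:bm}
\end{gather}
After decreasing $c_0$ to a number in $(0,1]$, every admissible $u$ satisfies
\begin{equation}\label{eq:D}
|D_\lambda(u)-D(u)|_*\le c|\lambda-\bar\lambda||u|,\quad
|D(u)-Bu|_*\le c\min(\|u\|,1)|u|,\quad
\langle D(u),u\rangle\ge c_0|u|^2.
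\end{equation}
Under Assumption \ref{ass:lip}, if $u$ and $u+z$ are admissible, then
\begin{equation}\label{eq:lin}
|D_\lambda(u+z)-D_\lambda(u)-B_\lambda(u)z|_*\le c\|z\|(|u|+|z|).
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be $F$ or $G$. Assumption \ref{ass:op}(i) gives $|H'(x)^*y|_*\le L\|y\|$ and, by integration along a segment, $\|H(x)-H(x^\dag)\|\le L|x-x^\dag|$. Both bounds hold for each $H_i$ with an extra factor $\sqrt n$. The search direction in \eqref{eq:method} has conditional mean $D_{\lambda_k}(e_k)+b_k$, and we let $m_k$ be its deviation from this mean. With \eqref{eq:beta} we obtain \eqref{eq:rec}, \eqref{eq:bm}, the first bound in \eqref{eq:D}, and $|D(u)-Bu|_*\le c|u|$. The third bound in \eqref{eq:D} is Assumption \ref{ass:op}(iii).

Put $\tilde x=x^\dag+u$ and $x=\tilde x+z$. The contribution of $H$ to the vector in \eqref{eq:lin} is
\[
(H'(x)-H'(\tilde x))^*(H(x)-H(x^\dag))+H'(\tilde x)^*\int_0^1\big(H'(\tilde x+tz)-H'(\tilde x)\big)z\,{\rm d}t.
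\]
By Assumption \ref{ass:lip}, its $|\cdot|_*$-norm is at most $L^2\|z\|(|u+z|+|z|)$. This proves \eqref{eq:lin}. Taking $u=0$ and $\lambda=\bar\lambda$ completes the second bound in \eqref{eq:D}. If $\bar\lambda=0$, this last step needs only Assumption \ref{ass:op}(i) and (ii).
\end{proof}

Since $\|e_1\|+\delta+\beta\lambda_k+\lambda_k\|g\|\le cA$, the lemma and an induction show that, for each fixed $k_0$,
\begin{equation}\label{eq:start}
|e_{k+1}-e_k|_*\le c\eta_k(\|e_k\|+A)\quad(k<\sigma),\qquad
\|e_k\|+|e_k-e_1|_*\le c(k_0)A\quad(k\le\min(k_0,\sigma)).
\end{equation}
It therefore suffices to prove the rates for $k\ge k_0$.

\subsection{Stability under perturbations}

Both upper bounds rest on the following estimate, which is proved in Appendix \ref{app:stab}.

\begin{prop}\label{prop:stab}
Let $\nu<\frac12$. There is $\varepsilon_0>0$ such that, for all $p\ge2$ and $C\ge1$, the following holds if $k_0$ is sufficiently large in terms of $p$ and $C$. Let $u_k$, $k_0\le k\le\sigma$, be $\cF_k$-measurable with $u_{k_0}=e_{k_0}$. Suppose that for $k_0\le k<\sigma$ the vector $u_k$ is admissible and
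\begin{gather}
u_{k+1}=u_k-\eta_k\big(D(u_k)+v_k+\tilde m_k\big),\qquad\E[\tilde m_k|\cF_k]=0,\label{eq:u}\\
|v_k|_*\le\varepsilon_0|u_k|+q_k,\qquad |\tilde m_k|_*\le C(|u_k|+q_k),\label{eq:v}
\end{gather}
where $v_k$ and $q_k\ge0$ are $\cF_k$-measurable. Suppose also that
\begin{equation}\label{eq:q}
\E_{p'}\Big[\sum_{j=k}^{2k}\eta_jq_j^2\Big]\le c_{p'}A^2t_k^{-2\nu}\qquad\text{for all }k\ge k_0,\ p'\ge2.
\end{equation}
Then $\E_p[\|u_k\|^2]\le cA^2t_k^{-2\nu}$ for all $k\ge k_0$, where $c$ also depends on $k_0$, $C$ and the constants $c_{p'}$.
\end{prop}

By Minkowski's inequality, \eqref{eq:q} holds in particular if $\E_{p'}[q_k]\le c_{p'}Ak^{-\gamma}$ for all $k$ and $p'$.

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Here $\bar\lambda=0$, so $B=K^*K$ and $|h|=\|Kh\|$.

\emph{Step 1: the error for $\nu<\frac12$.} For $k\le k^*$ we have $\delta+\beta\lambda_k+\lambda_k\|g\|\le cAk^{-\gamma}$. Take
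\[
u_k=e_k,\qquad v_k=D_{\lambda_k}(e_k)-D(e_k)+b_k,\qquad \tilde m_k=m_k,\qquad q_k=cAk^{-\gamma}.
\]
Since $\lambda_k\to0$, Lemma \ref{lem:rec} gives \eqref{eq:u} and \eqref{eq:v} for large $k_0$. Proposition \ref{prop:stab} and \eqref{eq:start} yield the first bound in \eqref{eq:rate}.

\emph{Step 2: the residual.} Let $\nu\le\frac12$ and $\alpha'>\gamma$, and suppose that the first bound in \eqref{eq:rate} holds for all moments. Put $r_j=D_{\lambda_j}(e_j)-Be_j+b_j+K^*\xi$. By \eqref{eq:D} and Assumption \ref{ass:op},
\begin{equation}\label{eq:r}
|r_j|_*\le c(\|e_j\|+\lambda_j)(|e_j|+\delta)+cAj^{-\alpha'}.
\end{equation}
Choose $k_0$ with $\eta_{k_0}\|B\|\le1$. For $k_0\le l<k\le\sigma$, with $\Pi_j=\prod_{i=j}^{k-1}(I-\eta_iB)$, we have
\begin{equation}\label{eq:duh}
e_k=\Pi_le_l+\sum_{j=l}^{k-1}\eta_j\Pi_{j+1}(K^*\xi-r_j-m_j).
\end{equation}
The spectral theorem gives $\|B^\mu\Pi_j\|\le cs_j^{-\mu}$ for $\mu\in[0,1]$. Hence
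\[
|\Pi_jh|\le cs_j^{-1/2}\|h\|,\qquad \|\Pi_jv\|\le cs_j^{-1/2}|v|_*,\qquad |\Pi_jv|\le cs_j^{-1}|v|_*.
\]
Moreover, $K\sum_{j=l}^{k-1}\eta_j\Pi_{j+1}K^*\xi=\big(I-\prod_{j=l}^{k-1}(I-\eta_jKK^*)\big)\xi$ has norm at most $\delta$.

Let $\varrho_j=\E_p[|e_j|]$ and $\vartheta=\min(\frac12\nu(1-\alpha),\alpha'-\gamma)$. Distinguishing whether $\|e_j\|\le j^{-\vartheta}$, we get for every $J\in\mathbb N$
\[
\|e_j\||e_j|\le j^{-\vartheta}|e_j|+cj^{J\vartheta}\|e_j\|^{J+2}.
\]
By \eqref{eq:rate}, the $\E_p$-norm of the last term is at most $cAj^{-J\vartheta}$. Taking $J$ large and using \eqref{eq:r} and \eqref{eq:bm}, we find
\[
\E_p[|r_j|_*]\le cj^{-\vartheta}(\varrho_j+Aj^{-\gamma}),\qquad \E_p[|m_j|_*]\le c(\varrho_j+Aj^{-\gamma}).
\]
Now use \eqref{eq:duh} with $l=\lceil k/2\rceil$, the martingale inequality \eqref{eq:BDG} and \eqref{eq:sums}. For $2k_0\le k\le k^*$ this gives
\[
\varrho_k\le cAk^{-\gamma}+c\big(k^{-\vartheta}\ln(k+1)+k^{-\alpha/2}\big)\max_{k/2\le j<k}\varrho_j.
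\]
For large $k$ it follows that $k^\gamma\varrho_k\le cA+\frac12\max_{j<k}j^\gamma\varrho_j$. Induction and \eqref{eq:start} prove \eqref{eq:res}.

\emph{Step 3: the case $\nu=\frac12$.} The hypotheses also hold for $\nu=\frac38$, with $cA$ in place of $A$. Steps 1 and 2 give $\E_{2p}[\|e_j\|]\le cAt_j^{-3/8}$ and $\E_{2p}[|e_j|]\le cAt_j^{-7/8}$. Since $\delta\le cAt_{k^*}^{-1}$ and $\alpha'>1-\alpha$, it follows from \eqref{eq:r} and \eqref{eq:bm} that, for some $\vartheta'>0$,
\[
\E_p[|r_j|_*]\le cAt_j^{-1-\vartheta'},\qquad \E_p[|m_j|_*]\le cAt_j^{-7/8}.
\]
The source condition gives $|e_1|_*\le A$, so $|e_{k_0}|_*\le cA$ by \eqref{eq:start}. For $k_0<k\le k^*$, we obtain from \eqref{eq:duh} with $l=k_0$, \eqref{eq:BDG} and \eqref{eq:sums} that
\[
\E_p[\|e_k\|]\le cAt_k^{-1/2}+c\sum_{j<k}\eta_js_{j+1}^{-1/2}\big(\delta+At_j^{-1-\vartheta'}\big)
+cA\Big(\sum_{j<k}\eta_j^2s_{j+1}^{-1}t_j^{-7/4}\Big)^{1/2}\le cAt_k^{-1/2}.
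\]
Step 2 now gives \eqref{eq:res} for $\nu=\frac12$ as well.

\emph{Step 4: the exit time.} For $k\le k^*$, Markov's inequality gives $\mathbb P(\tau=k)\le c(A/\rho)^pk^{-p\nu(1-\alpha)}$. Summing over $k$ proves the second bound in \eqref{eq:rate} when $p\nu(1-\alpha)>1$. It then holds for smaller $p$ too, because a probability is at most one.
\end{proof}

\section{Convergence rates for slowly decaying and constant parameters}\label{sec:slow}

We now work under the hypotheses of Theorem \ref{thm:slow}. The noise $m_k$ may be much larger than $k^{-\gamma}$, so Proposition \ref{prop:stab} does not apply to $e_k$. We split $e_k=u_k+z_k$, where $z_k$ takes up the noise and follows the dynamics linearized at $u_k$. By \eqref{eq:lin}, the remainder $u_k$ is then forced only by a term quadratic in $z_k$.

\subsection{Stochastic error}

By Assumption \ref{ass:lip}, for admissible $u,u'$ and $\lambda,\lambda'\in[0,\lambda_0]$,
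\begin{equation}\label{eq:metric}
c^{-1}B\le B_\lambda(u)\le cB,\qquad
B_\lambda(u)\le\big(1+c(\|u-u'\|+|\lambda-\lambda'|)\big)B_{\lambda'}(u').
\end{equation}
Let
\[
\ell_k=Ak^{(\alpha-\gamma)/2},\qquad \chi_k=\one_{\{|e_k|\le\ell_k\}}.
\]
Since $\alpha+2\alpha'\ge\gamma$, we have $\delta+\lambda_k\|g\|\le2\ell_k$ for $k\le k^*$. By \eqref{eq:bm} and \eqref{eq:metric}, there is a constant $c_1$ such that $\zeta_k=c_1\eta_k\ell_k$ bounds $\eta_k\chi_km_k$ in the norm of $X$ and in every norm $|\cdot|_{B_\lambda(u)^{-1}}$. The sequence $\zeta_k$ is deterministic, decreases to zero, and satisfies
\begin{equation}\label{eq:zeta}
\zeta_k^2\le cA^2\eta_kt_k^{-1/2-\nu}.
\end{equation}

We choose, in this order, a large constant $c_2$, a small $\varepsilon\in(0,1]$ and a large index $k_0$. Starting from $z_{k_0}=0$, we define
\begin{gather}
u_k=e_k-z_k,\qquad B_k=B_{\lambda_k}(u_k),\qquad Z_k=|z_k|^2_{B_k^{-1}},\notag\\
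z_{k+1}=\bar z_k-\eta_k\chi_km_k,\qquad \bar z_k=\frac{(I-\eta_kB_k)z_k}{1+\theta_k}.\label{eq:z}
\end{gather}
The damping $\theta_k$ is $\cF_k$-measurable and is given by
\begin{gather}
\theta_k=c_2\big(\eta_k(|u_k|+\tilde q_k)+\lambda_k-\lambda_{k+1}\big)+\theta_k',\qquad
\theta_k'=\frac{50\zeta_k^2}{\varepsilon^2-Z_k},\label{eq:theta}\\
\tilde q_k=\|z_k\||z_k|+|z_k|\one_{\{|z_k|>\ell_k/2\}}+Ak^{-\gamma}.\notag
\end{gather}
The first part of $\theta_k$ compensates for the change from $B_k$ to $B_{k+1}$. The second is a barrier that keeps $Z_k$ below $\varepsilon^2$ along every path.

\begin{lemma}\label{lem:split}
For suitable $c_2$, all small $\varepsilon$ and all large $k_0$, the process is well defined. For $k_0\le k\le\sigma$, the vector $u_k$ is admissible and $Z_k\le\varepsilon^2-7\varepsilon\zeta_k$. For $k_0\le k<\sigma$ the following hold, with $c$ independent of $c_2$, $\varepsilon$ and $k_0$.
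\begin{itemize}
\item[\rm(i)] The recursion \eqref{eq:u} holds with $\tilde m_k=(1-\chi_k)m_k$ and an $\cF_k$-measurable $v_k$, where
\[
|\tilde m_k|_*\le c(|u_k|+\tilde q_k),\qquad
|v_k|_*\le c(\varepsilon+\lambda_k-\bar\lambda)|u_k|+c\tilde q_k+c\eta_k^{-1}\theta_kZ_k^{1/2}.
\]
\item[\rm(ii)] $B_k\le(1+\theta_k)B_{k+1}$, and on $\{\chi_k=1\}$ the operator $B_{k+1}$ does not depend on $i_k$.
\item[\rm(iii)] There is $\Delta_k$ with $\E[\Delta_k|\cF_k]=0$ and $|\Delta_k|\le2\zeta_kZ_k^{1/2}$ such that
\[
Z_{k+1}\le\frac{Z_k-\eta_k\|z_k\|^2}{1+\theta_k}+\Delta_k+\zeta_k^2,
\]
and the numerator is nonnegative.
\end{itemize}
\end{lemma}

\begin{proof}
Take $k_0$ so large that $\eta_{k_0}\|B_\lambda(u)\|\le1$ for all admissible $u$ and all $\lambda$, that $\zeta_{k_0}\le\varepsilon/26$, and that $\|e_k\|\le\frac32\rho$ for $k_0\le k\le\sigma$. The last requirement can be met by \eqref{eq:start}. The two claims on $u_k$ and $Z_k$ then hold for $k=k_0$. Assume that they hold for some $k<\sigma$. Then
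\begin{equation}\label{eq:contr}
|(I-\eta_kB_k)z_k|^2_{B_k^{-1}}=Z_k-2\eta_k\|z_k\|^2+\eta_k^2\langle B_kz_k,z_k\rangle\le Z_k-\eta_k\|z_k\|^2.
\end{equation}
Thus $\|z_k\|+|\bar z_k|_*\le cZ_k^{1/2}\le c\varepsilon$. Hence $\|z_{k+1}\|\le c\varepsilon\le\rho/2$ for small $\varepsilon$, and $u_{k+1}$ is admissible.

Subtract \eqref{eq:z} from \eqref{eq:rec} and use $\bar z_k=(I-\eta_kB_k)z_k-\theta_k\bar z_k$. This gives \eqref{eq:u} with
\[
v_k=\big(D_{\lambda_k}(e_k)-D_{\lambda_k}(u_k)-B_kz_k\big)+\big(D_{\lambda_k}(u_k)-D(u_k)\big)+b_k-\eta_k^{-1}\theta_k\bar z_k.
\]
The bound on $v_k$ follows from Lemma \ref{lem:rec} and $\delta+\beta\lambda_k\le Ak^{-\gamma}$. If $\chi_k=0$, then $|e_k|>\ell_k$, so $|m_k|_*\le c|e_k|$. In that case either $|z_k|\le\ell_k/2$ and $|e_k|\le2|u_k|$, or $|z_k|>\ell_k/2$ and $|e_k|\le|u_k|+\tilde q_k$. This proves (i).

By (i) and \eqref{eq:D}, $\|u_{k+1}-u_k\|\le c\eta_k(|u_k|+\tilde q_k)+c\varepsilon\theta_k$. So \eqref{eq:metric} gives
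\[
B_k\le\big(1+c(c_2^{-1}+\varepsilon)\theta_k\big)B_{k+1}\le(1+\theta_k)B_{k+1}
\]
for large $c_2$ and small $\varepsilon$. On $\{\chi_k=1\}$ we have $\tilde m_k=0$, so $u_{k+1}$ does not depend on $i_k$. This proves (ii).

By (ii) and \eqref{eq:contr}, $|\bar z_k|^2_{B_{k+1}^{-1}}\le(Z_k-\eta_k\|z_k\|^2)/(1+\theta_k)$. Expanding $Z_{k+1}$ gives (iii) with $\Delta_k=-2\eta_k\chi_k\langle\bar z_k,m_k\rangle_{B_{k+1}^{-1}}$, which has conditional mean zero by the second part of (ii).

Finally, put $\Gamma_k=1-Z_k/\varepsilon^2$, $\hat\zeta_k=\zeta_k/\varepsilon\le\frac1{26}$ and $\hat\Delta_k=\Delta_k/\varepsilon^2$. The induction hypothesis says $\Gamma_k\ge7\hat\zeta_k$. Hence $\theta_k'=50\hat\zeta_k^2/\Gamma_k\le1$, and so $(1+\theta_k)^{-1}\le1-\theta_k'/2$. By (iii),
\begin{equation}\label{eq:gap}
\Gamma_{k+1}\ge\Gamma_k+\frac{25\hat\zeta_k^2}{\Gamma_k}-26\hat\zeta_k^2-\hat\Delta_k,\qquad|\hat\Delta_k|\le2\hat\zeta_k.
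\end{equation}
The first two terms add up to at least $10\hat\zeta_k$. Thus $\Gamma_{k+1}\ge7\hat\zeta_k\ge7\hat\zeta_{k+1}$, which closes the induction.
\end{proof}

The next lemma bounds $z_k$ and the barrier. It is proved in Appendix \ref{app:z}.

\begin{lemma}\label{lem:z}
For all $p\ge2$ and $k\ge k_0$, with $c$ also depending on $\varepsilon$,
\begin{align}
\E_p[Z_k]+\E_p\Big[\sum_{j=k_0}^{k-1}\eta_j\|z_j\|^2\Big]&\le cA^2t_k^{1/2-\nu},\label{eq:z1}\\
\E_p[\|z_k\|^2]&\le cA^2t_k^{-1/2-\nu}\ln(k+1),\label{eq:z2}\\
\E_p\Big[\sum_{j=k}^{2k}\eta_j\|z_j\|^2|z_j|^2\Big]&\le cA^2t_k^{-2\nu},\label{eq:z3}\\
\E_p\Big[\sum_{j=k}^{2k}\eta_j^{-1}(\theta_j')^2\Big]&\le cA^2t_k^{-2\nu}.\label{eq:z4}
\end{align}
\end{lemma}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Insert \eqref{eq:theta} into Lemma \ref{lem:split}(i), and use $Z_k^{1/2}\le\varepsilon$ and $\lambda_k-\lambda_{k+1}\le c/k\le c\eta_k/t_k$. With $c_2$ now fixed, we obtain
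\[
|v_k|_*\le c(\varepsilon+\lambda_k-\bar\lambda)|u_k|+q_k,\qquad
q_k=c\big(\tilde q_k+t_k^{-1}Z_k^{1/2}+\eta_k^{-1}\theta_k'\big),
\]
where $c\ge1$ does not depend on $\varepsilon$ or $k_0$. So \eqref{eq:v} holds for small $\varepsilon$ and large $k_0$, with $C$ independent of $k_0$. We fix $\varepsilon$ and take $k_0$ large enough for Proposition \ref{prop:stab} as well.

We check \eqref{eq:q} term by term. The terms $\|z_k\||z_k|$ and $\eta_k^{-1}\theta_k'$ are covered by \eqref{eq:z3} and \eqref{eq:z4}, and the term $Ak^{-\gamma}$ is immediate. By \eqref{eq:z1},
\[
\E_{p'}[t_k^{-1}Z_k^{1/2}]\le cAt_k^{-3/4-\nu/2}\le cAk^{-\gamma}.
\]
By \eqref{eq:z2}, every moment of $\|z_k\|^2/\ell_k^2$ has $\E_{p'}$-norm at most $ck^{-\alpha}\ln(k+1)$. Since $\alpha>0$, a sufficiently large integer $J$ gives
\[
\E_{p'}\big[|z_k|\one_{\{|z_k|>\ell_k/2\}}\big]\le c\,\ell_k\E_{p'}\big[(\|z_k\|/\ell_k)^{2J}\big]
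\le c\,\ell_k\big(k^{-\alpha}\ln(k+1)\big)^J\le cAk^{-\gamma}.
\]
Thus \eqref{eq:q} holds, and Proposition \ref{prop:stab} gives $\E_p[\|u_k\|^2]\le cA^2t_k^{-2\nu}$. Since $\frac12+\nu>2\nu$, \eqref{eq:z2} gives the same bound for $z_k$. Together with \eqref{eq:start}, this proves the first bound in \eqref{eq:rate}. The second follows as in Step 4 of the proof of Theorem \ref{thm:fast}.
\end{proof}

\section{Sharpness of the parameter conditions}\label{sec:lower}

In the example below, the learned term makes one well determined coordinate fluctuate. The nonlinearity turns its variance into a systematic data error for the remaining coordinates. The symbols $a$, $b$ and $v$ are local to this section.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $X=Y=\mathbb R\times\ell^2$ and write $x=(a,v)$. Let $T={\rm diag}(2^{-l})_{l\ge1}$, let $b$ be the unit vector with entries $b_l=\sqrt6/(\pi l)$, and let $\varphi(a)=\frac14(1-\cos a)$. Define
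\[
F_1(x)=F_2(x)=\big(a,\,Tv+\varphi(a)b\big),\qquad G_i(x)=\big(a+(-1)^i,\,Tv+\beta b\big),\quad i=1,2.
\]
Take $x_1=x^\dag=0$, $y^\dag=0$ and $y_i^\delta=(0,-\delta b)$. Assumption \ref{ass:source} holds with $w=0$.

For $h=(h_a,h_v)$ we have $\|Kh\|^2=h_a^2+\|Th_v\|^2$, $G'=K$, and
\[
\|(F'(x)-F'(\tilde x))h\|=|\varphi'(a)-\varphi'(\tilde a)||h_a|.
\]
Since $\varphi'(0)=0$ and $|\varphi'|,|\varphi''|\le\frac14$, all the conditions on derivatives in Assumptions \ref{ass:op} and \ref{ass:lip} hold on $X$. The linearization error of $F$ is at most $\frac12|a-\tilde a|\le\frac12\|F(x)-F(\tilde x)\|$, which is the tangential cone condition. As $G$ is affine, Assumption \ref{ass:op}(iii) follows for every $\bar\lambda\ge0$. Finally, $\langle G'h,g\rangle=\beta\langle Th_v,b\rangle$ and $T$ has dense range, so the bias equals $\beta$.

The iteration reads
\begin{align*}
a_{k+1}&=a_k-\eta_k\Big((1+\lambda_k)a_k+\varphi'(a_k)\big(\langle b,Tv_k\rangle+\varphi(a_k)+\delta\big)+\lambda_k(-1)^{i_k}\Big),\\
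v_{k+1}&=v_k-\eta_kT\big((1+\lambda_k)Tv_k+\delta_kb\big),\qquad
\delta_k=\varphi(a_k)+\delta+\lambda_k(\beta+\delta).
\end{align*}
We have $0\le\delta_k\le1+\lambda_k$ and $\eta_k(1+\lambda_k)\le1$. By induction, $0\le-(Tv_k)_l\le b_l$ for all $l$, and therefore $|\langle b,Tv_k\rangle+\varphi(a_k)+\delta|\le1$. As $|\varphi'(a)|\le|a|/4$, we can write
\[
a_{k+1}=(1-\eta_k\kappa_k)a_k-\eta_k\lambda_k(-1)^{i_k}
\]
with an $\cF_k$-measurable $\kappa_k\in[\lambda_k,2+\lambda_0]$. It follows by induction that $|a_k|\le1$, and hence $\varphi(a_k)\ge a_k^2/10$. Since $2\kappa_k\le1/\eta_0$, we also have
\[
\E[a_{k+1}^2]\ge\Big(1-\frac{\eta_k}{\eta_0}\Big)\E[a_k^2]+\frac{\eta_k}{\eta_0}\,\eta_0\eta_k\lambda_k^2.
\]
Here $\eta_1=\eta_0$ and $\eta_k\lambda_k^2$ decreases, so $\E[a_k^2]\ge\eta_0\eta_k\lambda_k^2$ for $k\ge2$. Consequently
\[
\E[\delta_j]\ge\delta+\beta\lambda_k+\tfrac1{10}\eta_0\eta_k\lambda_k^2,\qquad 2\le j\le k.
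\]
Solving the recursion for $v_k$ gives
\[
-(v_k)_l=2^{-l}b_l\sum_{j<k}\eta_j\delta_j\prod_{i=j+1}^{k-1}\big(1-\eta_i(1+\lambda_i)4^{-l}\big).
\]
Let $l$ be the least integer with $4^l\ge2(1+\lambda_0)t_k$. Then each product is at least $\frac12$, and $2^{-l}b_l\ge(c\,t_k^{1/2}\ln k)^{-1}$. Since $\sum_{j=2}^{k-1}\eta_j\ge t_k/c$ for $k\ge3$, taking expectations proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency follows from Theorems \ref{thm:fast} and \ref{thm:slow}. For necessity, use Theorem \ref{thm:lower} with $\beta=\frac12$ and $\gamma'=\alpha'$ for the first claim, and with $\beta=0$ and $\gamma'=\alpha+2\alpha'$ for the second. Suppose that $\gamma'<\gamma$. Since $\gamma/(1+2\nu)=(1-\alpha)/2$, there is $\mu\in(0,\frac{2\nu}{1+2\nu})$ with $\gamma'(1-\mu)<(1-\alpha)/2$. As $\delta+k^{-\gamma'}\ge\delta^\mu k^{-\gamma'(1-\mu)}$, \eqref{eq:lower} gives $\E[\|e_k\|]\ge\delta^\mu/c$ for every $k\ge3$. So no stopping index $k(\delta)\to\infty$ attains the optimal order.
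\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have determined the polynomially decaying step sizes and the polynomial regularization parameters for which data-driven SGD is order optimal. The bias of the learned model enters at order $\lambda_k$. The rest of its residual enters only through the sampling noise, at order $\eta_k\lambda_k^2$. An unbiased model can therefore be kept at full weight throughout the iteration.

Our constants depend on $n$, as in \cite{Zhou}, and the stopping rule is \textit{a priori}. Constant step sizes are not covered, nor is $\nu=\frac12$ in Theorem \ref{thm:slow}. The term $\eta_k\lambda_k^2$ in the lower bound comes from the nonlinearity, so linear problems may admit more schedules. Finally, the results say when the learned term preserves the optimal order. They do not quantify the gains over plain SGD that are observed numerically in \cite{Zhou}.

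\appendix
\section{Auxiliary estimates}\label{app}

\subsection{A moment inequality}

We use Burkholder's inequality \cite{Burkholder}, combined with Doob's. For $p\ge2$ and finitely many martingale differences $\Delta_j$ with values in a Hilbert space,
\begin{equation}\label{eq:BDG}
\E_p\Big[\max_i\Big\|\sum_{j\le i}\Delta_j\Big\|\Big]\le p\,\E_p\Big[\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}\Big]
\le p\Big(\sum_j\E_p[\|\Delta_j\|]^2\Big)^{1/2}.
\end{equation}
The following consequence is of the standard Robbins--Siegmund type. We keep the conventions of Section \ref{sec:fast}.

\begin{lemma}\label{lem:mom}
Let $p\ge2$ and $l\le k$. Let $V_j,W_j,f_j\ge0$ be $\cF_j$-measurable, and let $\Delta_j$ be $\cF_{j+1}$-measurable with $\E[\Delta_j|\cF_j]=0$. Suppose that for $l\le j<\min(k,\sigma)$,
\[
V_{j+1}\le V_j-W_j+f_j+\Delta_j,\qquad \Delta_j^2\le V_j\big((4p)^{-2}W_j+f_j\big).
\]
Then, with $c$ depending only on $p$,
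\[
\E_p[V_k]+\E_p\Big[\sum_{j=l}^{k-1}W_j\Big]\le c\,\E_p\Big[V_l+\sum_{j=l}^{k-1}f_j\Big].
\]
\end{lemma}

\begin{proof}
Let $S=\max_{l\le j\le k}V_j+\sum_jW_j$ and $S_0=V_l+\sum_jf_j$. Summation gives $S\le2S_0+2\max_i|\sum_{j\le i}\Delta_j|$. Also $\sum_j\Delta_j^2\le(4p)^{-2}S^2+SS_0$. By \eqref{eq:BDG} and the Cauchy--Schwarz inequality,
\[
\E_p[S]\le2\E_p[S_0]+\tfrac12\E_p[S]+2p\big(\E_p[S]\E_p[S_0]\big)^{1/2}.
\]
All variables take finitely many values, so $\E_p[S]<\infty$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}\label{app:stab}

Let $\kappa=\frac12+\nu$, so that $2\nu<\kappa<1$. Put
\[
d_k=u_k-e_1,\qquad N_k=|d_k|_*^2,\qquad a_k=\|u_k\|^2,\qquad \phi_k=q_k^2+A^2t_k^{-1-2\nu}.
\]
By \eqref{eq:start} and \eqref{eq:u}, $N_k$ is finite, and $N_{k_0}+a_{k_0}\le c(k_0)A^2$. In Steps 1 and 2 the constants may depend on $C$, but not on $k_0$.

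\emph{Step 1: the dual energy.} We have $\langle d_k,Bu_k\rangle_*=a_k-\langle e_1,u_k\rangle$. Hence, for $\varepsilon_0\le1$,
\begin{align*}
N_{k+1}\le{}&N_k-2\eta_ka_k+2\eta_k\langle e_1,u_k\rangle-2\eta_k\langle d_k,D(u_k)-Bu_k+v_k\rangle_*\\
&-2\eta_k\langle d_k,\tilde m_k\rangle_*+c\eta_k^2(|u_k|^2+q_k^2).
\end{align*}
The source condition and the interpolation inequality give
\[
2|\langle e_1,u_k\rangle|\le2A\|u_k\|^{1-2\nu}|u_k|^{2\nu}\le2At_k^{-\nu}(a_k+t_k|u_k|^2)^{1/2}
\le\tfrac{c_0}4(a_k+t_k|u_k|^2)+cA^2t_k^{-2\nu}.
\]
By \eqref{eq:D}, \eqref{eq:v} and Young's inequality, there is $c_3$, independent of $\varepsilon_0$ and $C$, such that
\[
2|\langle d_k,D(u_k)-Bu_k+v_k\rangle_*|\le(1-\kappa)\frac{N_k}{t_k}+c_3t_k\Big((\min(a_k,1)+\varepsilon_0^2)|u_k|^2+q_k^2\Big).
\]
Fix $\varepsilon_0\le c_0/4$ with $c_3\varepsilon_0^2\le c_0/4$. We insert both bounds, divide by $t_{k+1}=t_k+\eta_k$, and use the identity $(t_k+(1-\kappa)\eta_k)/t_{k+1}=1-\kappa\eta_k/t_{k+1}$. This gives
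\begin{equation}\label{eq:N}
\begin{aligned}
\frac{N_{k+1}}{t_{k+1}}\le{}&\frac{N_k}{t_k}-\frac{\kappa\eta_k}{t_{k+1}}\Big(\frac{N_k}{t_k}+a_k\Big)
+\eta_k\Big(\frac{c_0}2+c_3\min(a_k,1)+c\eta_k\Big)|u_k|^2\\
&+c\eta_k\phi_k-\frac{2\eta_k}{t_{k+1}}\langle d_k,\tilde m_k\rangle_*.
\end{aligned}
\end{equation}

\emph{Step 2: the primal energy.} Let $M=c_3/c_0$ and $\psi(a)=a+M\int_0^a\min(s,1)\,{\rm d}s$. The map $u\mapsto\psi(\|u\|^2)$ has the gradient $2(1+M\min(\|u\|^2,1))u$, which is Lipschitz on $X$. By \eqref{eq:D} and \eqref{eq:v},
\[
\langle u_k,D(u_k)+v_k\rangle\ge\tfrac{c_0}2|u_k|^2-cq_k^2.
\]
Therefore
\[
\psi(a_{k+1})\le\psi(a_k)-\eta_k\big(c_0+c_3\min(a_k,1)-c\eta_k\big)|u_k|^2+c\eta_kq_k^2-2\eta_k\psi'(a_k)\langle u_k,\tilde m_k\rangle.
\]
We add this to \eqref{eq:N}. For large $k_0$, the quantity $U_k=N_k/t_k+\psi(a_k)$ satisfies
\begin{equation}\label{eq:U}
U_{k+1}\le U_k-\frac{\kappa\eta_k}{t_{k+1}}\Big(\frac{N_k}{t_k}+a_k\Big)-\frac{c_0}4\eta_k|u_k|^2+c\eta_k\phi_k+\Delta_k,
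\end{equation}
where $\E[\Delta_k|\cF_k]=0$ and $\Delta_k^2\le c\eta_k^2U_k(|u_k|^2+q_k^2)$.

\emph{Step 3: moments.} Let $\mu\in(0,\kappa]$ with $\mu\ne2\nu$. Suppose that
\begin{equation}\label{eq:P}
\kappa(N_j/t_j+a_j)\ge\mu U_j-P_j
\end{equation}
with $\cF_j$-measurable $P_j\ge0$. Let $\omega_j=\prod_{i<j}(1-\mu\eta_i/t_{i+1})^{-1}$. Then $\omega_{j+1}\le\omega_j/(1-\kappa)$. Moreover $\omega_j\asymp t_j^\mu$, because $\eta_i/t_{i+1}\le1/i$ and $\eta_i/t_{i+1}=\ln(t_{i+1}/t_i)+O(i^{-2})$. Multiply \eqref{eq:U} at step $j$ by $\omega_{j+1}$. If $\eta_{k_0}$ is small in terms of $p'$, Lemma \ref{lem:mom} applies with exponent $p'$ and
\[
V_j=\omega_jU_j,\qquad W_j=\tfrac{c_0}4\omega_{j+1}\eta_j|u_j|^2,\qquad f_j=c\,\omega_{j+1}\eta_j(\phi_j+P_j/t_j).
\]
Summing \eqref{eq:q} over dyadic blocks gives $\E_{p'}[\sum_{j=k_0}^{k-1}\eta_jt_j^\mu\phi_j]\le cA^2t_k^{\max(\mu-2\nu,0)}$. We conclude that
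\begin{equation}\label{eq:boot}
\E_{p'}[U_k]\le cA^2t_k^{-\min(\mu,2\nu)}+ct_k^{-\mu}\sum_{j=k_0}^{k-1}\eta_jt_j^{\mu-1}\E_{p'}[P_j].
\end{equation}

\emph{Step 4: improving the exponent.} Since $\psi(a)\le(1+M)a$, \eqref{eq:P} holds with $P_j=0$ and $\mu=\mu_0:=\min(\nu,\kappa/(1+M))$. Hence $\E_{p'}[U_k]\le cA^2t_k^{-\mu_0}$.

Since $a\le\psi(a)\le a+Ma^2$, \eqref{eq:P} also holds with $\mu=\kappa$ and $P_j=MU_j^2$. Suppose that $\E_{2p'}[U_k]\le cA^2t_k^{-\mu'}$ for all $k$, and let $\mu''=\min(2\mu',2\nu)<\kappa$. Then $\E_{p'}[P_j]\le cA^2t_j^{-\mu''}$, as $A\le A_0$. By \eqref{eq:boot} and \eqref{eq:sums},
\[
\E_{p'}[U_k]\le cA^2t_k^{-\mu''}.
\]
Choose $J$ with $2^J\mu_0\ge2\nu$, and take $k_0$ large enough for all $p'\le2^Jp$. Starting from the moment $2^Jp$ and applying this step $J$ times gives $\E_p[U_k]\le cA^2t_k^{-2\nu}$. Since $\|u_k\|^2\le U_k$, the proposition follows.\qed

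\subsection{Proof of Lemma \ref{lem:z}}\label{app:z}

In each application of Lemma \ref{lem:mom} below we have $\Delta_j^2\le V_jf_j$. So the same $k_0$ works for all $p$.

\emph{Proof of \eqref{eq:z1}.} By Lemma \ref{lem:split}(iii), Lemma \ref{lem:mom} applies with $V_j=Z_j$, $W_j=\eta_j\|z_j\|^2$ and $f_j=4\zeta_j^2$. We have $Z_{k_0}=0$, and \eqref{eq:zeta} and \eqref{eq:sums} give $\sum_{j<k}\zeta_j^2\le cA^2t_k^{1/2-\nu}$.

\emph{Proof of \eqref{eq:z2}.} Fix $k$, and let $Q_j=I+s_jB_j$ and $V_j=\langle z_j,Q_j^{-1}z_j\rangle$. Lemma \ref{lem:split}(ii) gives $I+s_{j+1}B_j\le(1+\theta_j)Q_{j+1}$, and hence
\[
Q_{j+1}^{-1}\le(1+\theta_j)(I+s_{j+1}B_j)^{-1}.
\]
As $s_j=s_{j+1}+\eta_j$, we have $(1-\eta_jt)^2/(1+s_{j+1}t)\le1/(1+s_jt)$ for $0\le t\le1/\eta_j$. The spectral theorem for $B_j$ then shows that $\langle\bar z_j,Q_{j+1}^{-1}\bar z_j\rangle\le V_j$. Since $Q_{j+1}\ge s_{j+1}B_{j+1}$, we also have $|\eta_j\chi_jm_j|^2_{Q_{j+1}^{-1}}\le\zeta_j^2/s_{j+1}$. The cross term $-2\eta_j\chi_j\langle\bar z_j,Q_{j+1}^{-1}m_j\rangle$ in $V_{j+1}$ has conditional mean zero by Lemma \ref{lem:split}(ii). Thus Lemma \ref{lem:mom} applies with $W_j=0$ and $f_j=4\zeta_j^2/s_{j+1}$. Since $s_k=1$,
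\[
\E_p[\|z_k\|^2]\le c\,\E_p[V_k]\le cA^2\sum_{j<k}\eta_jt_j^{-1/2-\nu}s_{j+1}^{-1}\le cA^2t_k^{-1/2-\nu}\ln(k+1).
\]

\emph{Proof of \eqref{eq:z3}.} We have $\|\bar z_j\|^2\le\|z_j\|^2-\eta_j\langle B_jz_j,z_j\rangle$. By \eqref{eq:metric}, it follows that $\|\bar z_j\|^4\le\|z_j\|^4-c^{-1}\eta_j\|z_j\|^2|z_j|^2$. Expanding the fourth power in \eqref{eq:z} gives
\[
\|z_{j+1}\|^4\le\|z_j\|^4-c^{-1}\eta_j\|z_j\|^2|z_j|^2+10\zeta_j^2\|z_j\|^2+2\zeta_j^4-4\eta_j\chi_j\|\bar z_j\|^2\langle\bar z_j,m_j\rangle.
\]
Apply Lemma \ref{lem:mom} from $k$ to $2k+1$, with $V_j=\|z_j\|^4$ and $f_j=16\zeta_j^2\|z_j\|^2+2\zeta_j^4$. By \eqref{eq:zeta}, the left side of \eqref{eq:z3} is at most
\[
c\,\E_{2p}[\|z_k\|^2]^2+cA^2t_k^{-1/2-\nu}\,\E_p\Big[\sum_{j=k}^{2k}\eta_j\|z_j\|^2\Big]+cA^4t_k^{-1-2\nu}\sum_{j=k}^{2k}\eta_j^2.
\]
By \eqref{eq:z1} and \eqref{eq:z2}, each term is at most $cA^4t_k^{-2\nu}\le cA^2t_k^{-2\nu}$.

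\emph{Proof of \eqref{eq:z4}.} In the notation of \eqref{eq:gap}, let $R_j=\hat\zeta_j/\Gamma_j\le\frac17$. Then $\Gamma_{j+1}/\Gamma_j\ge1+\Xi_j$, where
\[
\Xi_j=25R_j^2-26\hat\zeta_jR_j-\hat\Delta_j/\Gamma_j\in[-3R_j,6R_j].
\]
We have $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, and $\ln(1+t)\ge t-t^2$ for $-\frac12\le t\le0$. With $26\hat\zeta_jR_j\le6R_j^2+29\hat\zeta_j^2$, this gives
\[
\ln\Gamma_{j+1}-\ln\Gamma_j\ge\Xi_j-18R_j^2\ge R_j^2-29\hat\zeta_j^2-\hat\Delta_j/\Gamma_j.
\]
Let $S=\sum_{j=k_0}^{2k}R_j^2$. Since $\Gamma_{k_0}=1$ and $\Gamma_j\le1$, summation gives $S\le29\sum_j\hat\zeta_j^2+\sum_j\hat\Delta_j/\Gamma_j$. The terms of the last sum are martingale differences bounded in absolute value by $2R_j$. By \eqref{eq:BDG} and \eqref{eq:zeta},
\[
\E_p[S]\le ct_k^{1/2-\nu}+2p\,\E_p[S]^{1/2},\qquad\text{so}\qquad\E_p[S]\le ct_k^{1/2-\nu}.
\]
Finally, $\eta_j^{-1}(\theta_j')^2=2500\,\eta_j^{-1}\hat\zeta_j^2R_j^2\le cA^2t_k^{-1/2-\nu}R_j^2$ for $j\ge k$. This proves \eqref{eq:z4}.\qed

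\end{document}
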